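\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{Exact Optimality of the Constant Learning Rate in Exponential Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simple Exponential Smoothing is a stochastic gradient scheme with a constant learning rate. We ask whether a time-varying rate, designed with full knowledge of the correlations of the noise, can track a Lipschitz trend more accurately. At a single prescribed time it can, by an arbitrarily large factor. Our main theorem shows that no improvement can be sustained: for every weakly stationary noise, the smallest limit superior of the worst-case mean square error over all deterministic sequences of real learning rates equals the minimum of the bound of Bernardi, Lanconelli and Lauria. Apart from a trivial case, this value is attained exactly by the sequences that converge to the best constant. We also determine the largest improvement that can be maintained for $N$ consecutive steps: it is $C/N^2+o(N^{-2})$, with $C$ explicit. Finally, under a linear trend, each sequence of rates in $[0,1]$ is dominated by one constant rate simultaneously for all strictly stationary noises, coercive convex losses and forecast horizons.
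\end{abstract}

\section{Introduction}

Simple Exponential Smoothing (SES), which goes back to \citet{brown}, estimates the level of a time series through the recursion
\begin{align}\label{ses}
\hat m_{t+1}=\hat m_t+\alpha(X_t-\hat m_t).
\end{align}
Its traditional justification is that it yields optimal forecasts in particular models, such as a random walk observed in white noise \citep{muth}; see \citet{gardner} for a survey. \citet{bll} proposed a different one. They read \eqref{ses} as stochastic gradient ascent on a sequence of Gaussian log-likelihoods. For a trend $m_t^\star$ with increments bounded by $K$, observed in any weakly stationary noise with autocovariance $\gamma$, they proved that
\begin{align}\label{bound}
\limsup_{t\to\infty}\E[(\hat m_{t+1}-m_t^\star)^2]\le\frac{\alpha}{2-\alpha}\sum_{k\in\mathbb Z}\gamma(k)(1-\alpha)^{|k|}+\frac{(1-\alpha)^2}{\alpha^2}K^2 .
\end{align}

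Once $\alpha$ is regarded as a learning rate, it is natural to let it depend on time. \citet{bll} point out that a vanishing rate loses track of the trend. This leaves many other schedules, such as cycles, restarts and occasional long steps. For a static optimum, non-constant schedules accelerate gradient descent \citep{grimmer,ap}, and exactly optimal schedules for the last iterate of stochastic gradient methods have recently been found \citep{gs,cr}. Correlated noise gives a further reason to expect a gain, since a schedule might be timed so that successive errors cancel. Our question is therefore: \emph{is there a stationary noise for which some schedule beats the minimum over $\alpha$ of the right-hand side of \eqref{bound}?}

The closest results on moving optima do not decide this. \citet{cdh} use a decaying schedule to reach, in less time, a constant multiple of the error bound of the tuned constant rate; their noise is a martingale difference. \citet{fjmw} characterize optimal schedules for linear regression in a continuous-time limit, and give regret bounds for convex losses that match up to constants. For independent or $\mathtt{AR(1)}$ Gaussian noise, and a specified range of trend variation, \citet{khod} shows that a tuned constant rate has cumulative error within a universal factor of that of any estimator. We know of no exact comparison between schedules and constants under general correlated noise.

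We prove that the answer is no, with no loss in the constant and no mixing or summability condition. We also identify all optimal schedules and compute the sharp size of the temporary gains. The main tool is an exact identity which expresses the excess error as a sum of squares plus a multiple of the increment of a bounded sequence. This type of argument is known in control theory as dissipativity \citep{willems}, where it is used to establish the optimality of steady-state operation \citep{aar}. Our contribution is to exhibit such an identity for SES under every autocovariance.

Section \ref{s2} computes the error of a schedule, and Section \ref{s3} states the results. Section \ref{s4} works them out for moving average and autoregressive noise. The proofs are in Section \ref{s5}.

\section{Exponential Smoothing with a Time-Varying Learning Rate}\label{s2}

Let $X_t=m_t^\star+\epsilon_t$ for $t\ge1$, where the trend is deterministic and the noise is centered and weakly stationary. We write its autocovariance as $\gamma(k)=\int e^{ik\lambda}F(d\lambda)$, denote by $\|\cdot\|$ the norm of $L^2(F)$, and set
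\[
\zeta:=e^{i\lambda},\qquad \kappa:=|1-\zeta|^2=2\re(1-\zeta).
\]
A \emph{schedule} is a deterministic sequence $\{\alpha_t\}_{t\ge2}$ of real numbers. It generates the estimates
\begin{align}\label{sched}
\hat m_2=X_1,\qquad \hat m_{t+1}=\hat m_t+\alpha_t(X_t-\hat m_t),\quad t\ge2 .
\end{align}
As in \citet{bll}, $\hat m_{t+1}$ estimates $m_t^\star$. Given $K>0$, the error at time $t\ge1$ is
\[
R_t:=\sup\Big\{\E[(\hat m_{t+1}-m_t^\star)^2]\;:\;|m^\star_{s+1}-m^\star_s|\le K\text{ for all }s\Big\}.
\]
Put $\beta_t:=1-\alpha_t$. The centered part $e_t:=\hat m_{t+1}-\E[\hat m_{t+1}]$ and the bias $a_t:=\E[\hat m_{t+1}]-m_t^\star$ start from $e_1=\epsilon_1$, $a_1=0$ and satisfy
\begin{align}\label{parts}
e_t=\beta_te_{t-1}+\alpha_t\epsilon_t,\qquad a_t=\beta_t\big(a_{t-1}-(m_t^\star-m^\star_{t-1})\big).
\end{align}
The increments of the trend can be chosen freely in $[-K,K]$, so
\begin{align}\label{risk}
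R_t=\|z_t\|^2+K^2b_t^2,
\end{align}
where the \emph{transfer function} $z_t$ and the \emph{lag} $b_t$ are defined by $z_1=1$, $b_1=0$ and
\begin{align}\label{rec}
z_t=\alpha_t+\beta_t\zeta z_{t-1},\qquad b_t=|\beta_t|(b_{t-1}+1).
\end{align}
If no $\alpha_t$ exceeds one, the linear trend $m_t^\star=Kt$ attains the supremum at all times.

For a constant rate $\alpha\in\,]0,1]$ we have $b_t\to b:=(1-\alpha)/\alpha$, and $z_t\to1/(1+(1-\zeta)b)$ uniformly. Hence $R_t\to U(b)$, where
\begin{align}\label{U}
U(b):=V(b)+K^2b^2,\qquad V(b):=\int\frac{dF}{1+\kappa\, b(b+1)} .
\end{align}
The integrand equals $\frac{\alpha}{2-\alpha}\sum_{k\in\mathbb Z}(1-\alpha)^{|k|}\zeta^k$, so $U(b)$ is the right-hand side of \eqref{bound}.

\begin{remark}\label{weights}
Schedules are very flexible. Given positive weights $w_0,\dots,w_{n-1}$ with sum one, the choice $\alpha_t=w_{n-t}/(w_{n-t}+\dots+w_{n-1})$ gives $\hat m_{n+1}=\sum_kw_kX_{n-k}$. Thus every weighted average can be produced at one time.
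\end{remark}

\begin{remark}
A standard way to show that time variation is useless is to average a time-varying linear system over shifts of time; see for instance \citet{sd}. Applied to \eqref{sched}, this gives a time-invariant filter which is in general not of the form \eqref{ses}. Such filters can outperform SES by an arbitrarily large factor (Section \ref{ma}), so that argument does not answer our question.
\end{remark}

\section{Assumptions and statement of the main results}\label{s3}

\begin{assumption}[Stationary noise]\label{a1}
The sequence $\{\epsilon_t\}$ is centered and weakly stationary, and $\gamma(1)<\gamma(0)$.
\end{assumption}

\begin{assumption}[Lipschitz trend]\label{a2}
The trend ranges over all sequences with $|m^\star_{t+1}-m^\star_t|\le K$ for all $t$, where $K>0$ is given.
\end{assumption}

These are the assumptions of \citet{bll}, together with $\gamma(1)<\gamma(0)$. This inequality only excludes a noise that is constant in time, for which $R_t=\gamma(0)+K^2b_t^2$ and the constant rate $1$ is trivially optimal.

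The function $U$ tends to infinity and has $U'(0)=-2(\gamma(0)-\gamma(1))<0$. It is strictly convex as a function of $b^2$, because $b(b+1)$ is strictly concave in $b^2$. It therefore has a unique minimizer $B>0$. We set
\[
\alpha^\star:=\frac1{B+1},\qquad U^\star:=U(B)<\gamma(0).
\]
Thus $\alpha^\star$ is the best constant rate and $U^\star$ is the minimum of the bound \eqref{bound}.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, every real schedule satisfies
\[
\limsup_{t\to\infty}R_t\ge U^\star .
\]
Equality holds if and only if $\alpha_t\to\alpha^\star$.
\end{theorem}

In particular, every non-constant periodic schedule is strictly worse than $\alpha^\star$, even when the noise is itself periodic.

A schedule can still stay below $U^\star$ for a while. To measure by how much, let
\[
M_N:=\inf_{\{\alpha_t\}}\ \inf_{s\ge0}\ \max_{s<t\le s+N}R_t .
\]
The schedule is free to choose the window, and to make arbitrarily large errors before and after it. Define
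\begin{align}\label{GH}
H:=K^2+\frac{V''(B)}2,\qquad G:=-B(B+1)\left(\frac{V'(B)}{2B+1}+\frac{V''(B)}2\right).
\end{align}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2} we have $H>0$ and
\[
\lim_{N\to\infty}N^2\,(U^\star-M_N)=\frac{\pi^2G^2}{H}.
\]
The limit is the same if only schedules with values in $]0,1[$ are allowed.
\end{theorem}

\begin{remark}\label{shape}
The proof exhibits schedules that approach this limit. On the window they have the form
\[
\alpha_{s+t}=\alpha^\star+\frac{(\alpha^\star)^2\,G\,\tau}{HN}\tan\!\Big(\tau\Big(\frac tN-\frac12\Big)\Big)+O(N^{-2}),
\]
with $\tau<\pi$ fixed and close to $\pi$. The rate decreases through $\alpha^\star$ when $G<0$ and increases through it when $G>0$. Both cases occur (Section \ref{s4}).
\end{remark}

The optimality of constant rates is not tied to the quadratic loss. Moreover, the constant that replaces a given schedule can be chosen without knowing the noise.

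\begin{theorem}\label{t3}
For every schedule with values in $[0,1]$ there exists $\alpha\in\,]0,1]$, depending on the schedule alone, with the following property. Let $\{\epsilon_t\}_{t\in\mathbb Z}$ be strictly stationary, integrable and centered, and let $m_t^\star=Kt$ with $K\ne0$. Let $\ell:\mathbb R\to[0,\infty[$ be convex with $\ell(x)\to\infty$ as $|x|\to\infty$. Fix an integer $j\ge0$, and take as target either $Y_t=m^\star_{t+j}$ or $Y_t=X_{t+j}$. Then
\[
\limsup_{t\to\infty}\E\big[\ell(\hat m_{t+1}-Y_t)\big]\ \ge\ \E\Big[\ell\Big(\alpha\sum_{k\ge0}(1-\alpha)^kX_{-k}-Y_0\Big)\Big].
\]
The right-hand side is the steady-state loss of SES with constant rate $\alpha$.
\end{theorem}

These theorems settle our question for the criterion used in \eqref{bound}. One may also average the error over time. For that criterion we have a partial result, valid at every horizon.

\begin{proposition}\label{p4}
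Under Assumptions \ref{a1} and \ref{a2}, every schedule with values in $[0,1]$ satisfies, for all $T\ge1$,
\[
\frac1T\sum_{t=1}^TR_t\ \ge\ \Big(\frac45\Big)^{2/3}U^\star\ >\ 0.86\,U^\star .
\]
If $(\alpha_2,\dots,\alpha_T)$ reads the same backwards, the average is at least $U^\star$.
\end{proposition}

The symmetry condition holds for infinitely many $T$ for symmetric triangular cycles, and for a constant rate with periodic restarts. We do not know whether the factor $(4/5)^{2/3}$ can be removed in general. Rates that depend on the data, such as those of \citet{tl}, are outside the scope of this paper.

\section{Examples}\label{s4}

We evaluate the constants for the two noise models simulated by \citet{bll}. Each $B>0$ corresponds to exactly one $K$, through $K^2=-V'(B)/(2B)$.

\subsection{The moving average case}\label{ma}

For $\mathtt{MA(1)}$ noise with $\gamma(0)=1$ and $\gamma(1)=\varrho\in[-\frac12,\frac12]$ we find
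\begin{align*}
V(b)&=\frac{1-2\varrho}{2b+1}+\frac{2\varrho}{b+1},\\
G&=-2B(B+1)\left[\frac{1-2\varrho}{(2B+1)^3}+\frac{\varrho B}{(2B+1)(B+1)^3}\right].
\end{align*}
The bracket is affine in $\varrho$ and positive at $\varrho=\pm\frac12$. Hence $G<0$, and the schedules of Remark \ref{shape} are decreasing. For white noise, Theorem \ref{t2} reads
\[
N^2\Big(1-\frac{M_N}{U^\star}\Big)\longrightarrow\frac{4\pi^2B^3(B+1)^2}{(2B+1)(3B+1)(6B+1)} .
\]
When $\alpha^\star=0.1$ the limit is about $98$.

At a single time the picture is very different. For $\varrho=-\frac12$ we have $V(b)=1/((2b+1)(b+1))$, so $U^\star\sim\sqrt2K$ as $K\to0$. Take weights $w_k$ proportional to $(k+1)(n-k)$ for $0\le k<n$, and zero otherwise. They have lag $O(n)$ and variance $\frac12\sum_{k\in\mathbb Z}(w_k-w_{k-1})^2=O(n^{-3})$. With $n$ of order $K^{-2/5}$, Remark \ref{weights} gives $M_1=O(K^{6/5})$. Thus $M_1/U^\star\to0$ as $K\to0$.

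\subsection{The autoregressive case}

For $\gamma(k)=\theta^{|k|}$ with $\theta\in\,]0,1[$ we find
\begin{align*}
V(b)&=\frac1{1+\theta}\left[\frac{1-\theta}{2b+1}+\frac{2\theta}{1+(1-\theta)b}\right],\\
G&=2B(B+1)\,\frac{1-\theta}{1+\theta}\left[\frac{\theta\,(\theta-(1-\theta)B)}{(2B+1)(1+(1-\theta)B)^3}-\frac1{(2B+1)^3}\right].
\end{align*}
Here $G<0$ whenever the lag $B$ is at least the correlation time $\theta/(1-\theta)$. For persistent noise the sign can change. For example, $\theta=0.9$ and $\alpha^\star=1/3$ give $G>0$, and the temporary gain then comes from an increasing rate.

\section{Proof of the main results}\label{s5}

In Sections \ref{identity}--\ref{proof2}, the positive constants $c$, $C$ and $L$ depend only on $\gamma$ and $K$. The values of $c$ and $C$ may change from line to line.

\subsection{An identity for the excess error}\label{identity}

To the best constant rate we attach
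\[
P:=B(B+1),\quad h:=\frac1{1+(1-\zeta)B},\quad \varphi:=|h|^2=\frac1{1+\kappa P},\quad Q:=(1-\zeta)h .
\]
Note that $|h|\le1$, $h=1-BQ$ and $Q=\varphi\,(1-\zeta+\kappa B)$. With $A:=\int\kappa\varphi^2dF$, differentiation of \eqref{U} gives
\begin{align}\label{der}
V'(B)=-(2B+1)A,\qquad \tfrac12V''(B)=(2B+1)^2\int\kappa^2\varphi^3dF-A .
\end{align}
The condition $U'(B)=0$ reads $(2B+1)A=2BK^2$, and therefore
\begin{align}\label{mu}
\mu:=K^2-A=\frac{A}{2B}>0 .
\end{align}
To a schedule we attach
\[
n_t:=b_t+1,\qquad Q_t:=\frac{1-\zeta z_t}{n_t},\qquad x_t:=b_t-B,\qquad q_t:=Q_t-Q,
\]
and the real sequence
\[
\Psi_t:=2\int\varphi\,\re q_t\,dF .
\]
By \eqref{rec}, $n_tQ_t=1-\zeta+\zeta\beta_tn_{t-1}Q_{t-1}$. Since $|\beta_t|n_{t-1}=b_t$ and $Q_1=1-\zeta$, induction gives $|Q_t|\le2$. Hence $|q_t|\le4$ and $|\Psi_t|\le8\gamma(0)$ for every real schedule. Finally, in the Hilbert space $L^2(F)\oplus\mathbb C$ we define
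\[
W_t:=\big(b_tq_{t-1}+(B+1)\kappa\varphi\,x_t,\ \sqrt\mu\,x_t\big),\qquad D_t:=\|W_t\|^2 .
\]

\begin{lemma}\label{key}
If $t\ge2$ and $\alpha_t\le1$, then
\begin{align}
R_t-U^\star&=D_t+b_tn_t(\Psi_t-\Psi_{t-1}),\label{id}\\
n_tq_t&=\zeta b_tq_{t-1}-(1-\zeta)Q\,x_t,\label{qrec}
\end{align}
and
\begin{align}\label{coer}
x_t^2+\|q_{t-1}\|^2+\|q_t\|^2+\Psi_{t-1}^2+\Psi_t^2\le C D_t .
\end{align}
\end{lemma}

\begin{proof}
Since $\beta_t\ge0$ we have $b_t=\beta_tn_{t-1}$. As $1-z_t=\beta_t(1-\zeta z_{t-1})$, we get
\begin{align}\label{two}
1-z_t=b_tQ_{t-1},\qquad 1-\zeta z_t=n_tQ_t .
\end{align}
Eliminating $z_t$ gives $n_tQ_t=1-\zeta+\zeta b_tQ_{t-1}$. Subtracting $(B+1)Q=1-\zeta+\zeta BQ$ yields \eqref{qrec}.

Let $g_t:=n_t-\zeta b_t=1+(1-\zeta)b_t$, so that
\[
|g_t|^2=1+\kappa b_tn_t=\varphi^{-1}+\kappa(b_tn_t-P).
\]
Multiply the two relations in \eqref{two} by $n_t$ and $b_t$ respectively, and subtract. This gives
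\[
z_tg_t=1+b_tn_t(q_t-q_{t-1}).
\]
Consequently
\begin{align*}
|z_t-\varphi\bar g_t|^2&=|z_t|^2-2\varphi\re(z_tg_t)+\varphi^2|g_t|^2\\
&=|z_t|^2-\varphi-2b_tn_t\,\varphi\re(q_t-q_{t-1})+\kappa\varphi^2(b_tn_t-P).
\end{align*}
We integrate, and use \eqref{risk} and $U^\star=\int\varphi\,dF+K^2B^2$:
\[
R_t-U^\star=\|z_t-\varphi\bar g_t\|^2+b_tn_t(\Psi_t-\Psi_{t-1})+K^2(b_t^2-B^2)-A(b_tn_t-P).
\]
By \eqref{mu}, the last two terms add up to $x_t\big(\mu(b_t+B)-A\big)=\mu x_t^2$. Moreover $\varphi\bar g_t=h+\varphi(1-\bar\zeta)x_t$ and $z_t=h-b_tq_{t-1}-Qx_t$. Hence
\[
\varphi\bar g_t-z_t=b_tq_{t-1}+\big(Q+\varphi(1-\bar\zeta)\big)x_t=b_tq_{t-1}+(B+1)\kappa\varphi\,x_t,
\]
which proves \eqref{id}.

For \eqref{coer}, note first that $x_t^2\le D_t/\mu$. If $b_t\ge B/2$, the first component of $W_t$ then gives $\|q_{t-1}\|^2\le CD_t$. If $b_t<B/2$, the same bound holds because $D_t\ge\mu B^2/4$ and $|q_{t-1}|\le4$. Next, \eqref{qrec} gives $|q_t|\le|q_{t-1}|+4|x_t|$. Finally, $\Psi_s^2\le4\gamma(0)\|q_s\|^2$ for every $s$.
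\end{proof}

The next lemma shows that long steps never help.

\begin{lemma}\label{long}
There is a constant $L$ such that, if $t\ge2$ and $\max(R_{t-1},R_t)<\gamma(0)$, then $\alpha_t<1$ and $0<b_tn_t\le L$.
\end{lemma}

\begin{proof}
By \eqref{parts}, $\alpha_t\epsilon_t=e_t+(\alpha_t-1)e_{t-1}$. If $\alpha_t\ge1$, the triangle inequality in $L^2$ gives $\alpha_t\sqrt{\gamma(0)}\le\alpha_t\sqrt{\max(R_{t-1},R_t)}$, a contradiction. So $\alpha_t<1$ and $b_t>0$. The upper bound follows from $K^2b_t^2\le R_t<\gamma(0)$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

If $\alpha_t\to\alpha^\star$, the recursions \eqref{rec} are eventually uniform contractions with convergent coefficients. Hence $b_t\to B$, $z_t\to h$ uniformly, and $R_t\to U^\star$. It is therefore enough to show that $\limsup R_t\le U^\star$ implies $\alpha_t\to\alpha^\star$.

Assume $\limsup R_t\le U^\star$. Since $U^\star<\gamma(0)$, Lemmas \ref{key} and \ref{long} apply for all large $t$ and give
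\begin{align}\label{eta}
D_t+b_tn_t(\Psi_t-\Psi_{t-1})\le\eta_t,\qquad\text{where }0\le\eta_t\to0 .
\end{align}
As $\Psi$ is bounded, we have $\mu(b_t-B)^2\le\eta_t+Cb_tn_t$, so $\liminf b_t>0$. Dividing \eqref{eta} by $b_tn_t$ and using \eqref{coer}, we obtain
\[
\Psi_t-\Psi_{t-1}\le-c\,(\Psi_{t-1}^2+\Psi_t^2)+o(1).
\]
Fix $\delta>0$. For all large $t$,
\[
\max(|\Psi_{t-1}|,|\Psi_t|)\ge\delta\quad\Longrightarrow\quad\Psi_t\le\Psi_{t-1}-c\delta^2/2 .
\]
If $\Psi_t\le-\delta$ at one such time, then $\Psi_t\to-\infty$, which is impossible. For the same reason $\Psi$ cannot remain in $[\delta,\infty[$ forever. Once below $\delta$ it cannot return to $[\delta,\infty[$, since that would require an upward step ending there. Hence $|\Psi_t|<\delta$ eventually, and so $\Psi_t\to0$.

Now \eqref{eta} gives $D_t\to0$. Thus $b_t\to B$ and $\alpha_t=1-b_t/n_{t-1}\to\alpha^\star$. \qed

\subsection{Proof of Theorem \ref{t2}}\label{proof2}

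The idea is that a small and slowly varying $x_t$ produces $q_t\approx-Q^2x_t$. The identity \eqref{id} then becomes $R_t-U^\star\approx Hx_t^2+G(x_t-x_{t-1})$, a Riccati expression. We first identify the constants, and then prove the two bounds.

\textbf{Step 1: the constants.} From $\re Q=\kappa\varphi(B+\frac12)$ and $|Q|^2=\kappa\varphi$ we get
\[
\re (Q^2)=\tfrac12(2B+1)^2\kappa^2\varphi^2-\kappa\varphi .
\]
Since $1-P\kappa\varphi=\varphi$, it follows that
\[
|(B+1)\kappa\varphi-BQ^2|^2=(2B+1)^2\kappa^2\varphi^2(1-P\kappa\varphi)=(2B+1)^2\kappa^2\varphi^3 .
\]
Set $W:=\big((B+1)\kappa\varphi-BQ^2,\ \sqrt\mu\big)$. Comparing with \eqref{GH}, \eqref{der} and \eqref{mu}, we find
\begin{align}\label{const}
\|W\|^2=H,\qquad -2P\int\varphi\,\re (Q^2)\,dF=G .
\end{align}
In particular $H\ge\mu>0$.

\textbf{Step 2: no schedule gains more.} For each $N$ in an unbounded set, consider a real schedule and a window of length $N$ on which $R_t\le U^\star-d_N$, with $d_N\ge0$. We must prove that $\limsup N^2d_N\le\pi^2G^2/H$.

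Relabel the window as $1,\dots,N$. Lemmas \ref{key} and \ref{long} apply for $2\le t\le N$ and give
\begin{align}\label{ric}
\Psi_{t-1}-\Psi_t\ \ge\ \frac{D_t+d_N}{b_tn_t}\ \ge\ \frac{D_t+d_N}{L}\ \ge\ c\,|\Psi_{t-1}\Psi_t| .
\end{align}
So $\Psi$ is non-increasing on the window, and $1/\Psi_t-1/\Psi_{t-1}\ge c$ whenever $\Psi_{t-1}\Psi_t>0$. We sum this last inequality over the steps up to $t$ if $\Psi_t>0$, and over the steps after $t$ if $\Psi_t<0$. This gives
\[
|\Psi_t|\le\frac1{c\,\min(t-1,N-t)},\qquad 1<t<N .
\]
Fix a non-zero smooth real function $u$ with compact support in $]0,1[$, and $\delta>0$ such that the support lies in $[2\delta,1-2\delta]$. In the rest of this step $t$ ranges over $[\delta N,(1-\delta)N]$, and the $O$-constants may depend on $u$ and $\delta$. We have $\Psi_t=O(1/N)$. Summing \eqref{ric} and using \eqref{coer} gives
\begin{align}\label{apriori}
\sum_t(D_t+d_N)=O(1/N),\qquad\sum_t\big(x_t^2+\|q_{t-1}\|^2+\|q_t\|^2\big)=O(1/N).
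\end{align}
In particular $N^2d_N=O(1)$, and $b_tn_t=P+O(N^{-1/2})$ uniformly in $t$.

Write $u_t:=u(t/N)$, $u'_t:=u'(t/N)$ and $v_t:=u_tu'_t$. Multiply the first inequality in \eqref{ric} by $NPu_t^2$ and sum by parts. Since $N(u_t^2-u_{t-1}^2)=2v_t+O(1/N)$, we get
\begin{align}\label{tested}
N\sum_tu_t^2D_t+N^2d_N\int_0^1u^2\ \le\ 2P\sum_tv_t\Psi_{t-1}+o(1).
\end{align}

We now estimate both sums in \eqref{tested} in terms of the single number $\xi:=\sum_tv_tx_t$. Multiply \eqref{qrec} by $v_t$ and sum. By \eqref{apriori}, replacing $n_t$ and $b_t$ by $B+1$ and $B$ changes the result by $O(1/N)$ in $L^2(F)$. Replacing $\sum_tv_tq_t$ by $\sum_tv_tq_{t-1}$ also costs $O(1/N)$, because $v_{t+1}-v_t=O(1/N)$ and, by the Cauchy--Schwarz inequality, $\sum_t\|q_t\|=O(1)$. Since $B+1-\zeta B=1/h$ and $|h|\le1$, we conclude that
\[
\sum_tv_tq_{t-1}=-Q^2\xi+O(1/N)\quad\text{in }L^2(F).
\]
Together with \eqref{const} and \eqref{apriori}, this yields
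\begin{align}\label{avg}
P\sum_tv_t\Psi_{t-1}=G\xi+O(1/N),\qquad\sum_tv_tW_t=\xi W+O(1/N).
\end{align}
Expanding $\big\|\sqrt N\,u_tW_t-\frac{G}{H\sqrt N}\,u'_tW\big\|^2\ge0$ gives
\[
Nu_t^2D_t\ \ge\ \frac{2G}H\,v_t\re\langle W_t,W\rangle-\frac{G^2}{HN}(u'_t)^2 .
\]
Summing over $t$ and using \eqref{avg}, we obtain
\[
N\sum_tu_t^2D_t\ \ge\ 2G\xi-\frac{G^2}H\int_0^1(u')^2+o(1).
\]
When this and \eqref{avg} are inserted in \eqref{tested}, the terms $2G\xi$ cancel, leaving
\[
\limsup N^2d_N\le\frac{G^2}H\cdot\frac{\int_0^1(u')^2}{\int_0^1u^2}.
\]
Approximating $\sin(\pi s)$ in $H^1_0(0,1)$ by admissible functions $u$ brings the last quotient arbitrarily close to $\pi^2$, as required.

\textbf{Step 3: schedules that achieve the gain.} Fix $\tau\in\,]0,\pi[$ and let
\[
y(s):=-\frac{G\tau}H\tan\big(\tau(s-\tfrac12)\big).
\]
This function is smooth on $[-\delta,1]$ for some $\delta>0$, and it solves $Hy^2+Gy'=-\tau^2G^2/H$.

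Every sequence with $b_1=0$ and $0<b_t<b_{t-1}+1$ for $t\ge2$ is the lag of a schedule in $]0,1[$, namely $\alpha_t=1-b_t/n_{t-1}$. So for large $N$, after an initial phase and a relabelling of time, we can arrange that
\[
x_t=\frac1N\,y\Big(\frac tN\Big),\qquad-\delta N\le t\le N .
\]
Put $r_t:=q_t+Q^2x_t$. Using $Q^2/h=(1-\zeta)Q$, we rewrite \eqref{qrec} as
\[
n_tr_t-\zeta b_tr_{t-1}=f_t,\qquad f_t:=Q^2\big[(1-\zeta)x_t^2+\zeta b_t(x_t-x_{t-1})\big].
\]
For $-\delta N+2\le t\le N$ we have $f_t=O(N^{-2})$ and $f_t-f_{t-1}=O(N^{-3})$, uniformly in $t$ and $\lambda$. Also $r_t$ is bounded, and $b_t/n_t$ is bounded away from one. Iterating the recursion therefore gives $r_t=O(N^{-2})$ for $-\delta N/2\le t\le N$. Subtracting two consecutive equations, for $-\delta N/2+2\le t\le N$ we get
\begin{align*}
&n_t(r_t-r_{t-1})-\zeta b_t(r_{t-1}-r_{t-2})\\
&\qquad=f_t-f_{t-1}-(x_t-x_{t-1})(r_{t-1}-\zeta r_{t-2})=O(N^{-3}).
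\end{align*}
Iterating again gives $r_t-r_{t-1}=O(N^{-3})$ for $1\le t\le N$. On this window we therefore have, by \eqref{const},
\[
W_t=x_tW+O(N^{-2}),\qquad P(\Psi_t-\Psi_{t-1})=G(x_t-x_{t-1})+O(N^{-3}).
\]
Since $b_tn_t=P+O(1/N)$, the identity \eqref{id} yields
\[
R_t-U^\star=\frac{(Hy^2+Gy')(t/N)}{N^2}+O(N^{-3})=-\frac{\tau^2G^2}{HN^2}+O(N^{-3})
\]
uniformly for $1\le t\le N$. Thus $\liminf N^2(U^\star-M_N)\ge\tau^2G^2/H$. Letting $\tau\uparrow\pi$ completes the proof. \qed

\subsection{Proof of Theorem \ref{t3}}

If $\{b_t\}$ is unbounded, Jensen's inequality gives $\E[\ell(\hat m_{t+1}-Y_t)]\ge\ell(-K(b_t+j))$. The limit superior is then infinite, and any $\alpha$ will do. So assume $b_t\le\bar b$ for all $t$, with $\bar b>0$, and let $\rho:=\bar b/(\bar b+1)$. We will show that some geometric filter is a mixture of limits of the filters produced by the schedule.

Set $\beta_s:=0$ for $s\le1$, and $\omega^t:=(\beta_t,\beta_{t-1},\dots)$. Let $\Omega$ be the set of limit points of $\omega^t$ as $t\to\infty$, in the product topology. It is non-empty and compact, and the shift $\sigma(\omega_0,\omega_1,\dots):=(\omega_1,\omega_2,\dots)$ maps it into itself. Let $p_k(\omega):=\omega_0\cdots\omega_{k-1}$, with $p_0:=1$. Since $\beta_s=b_s/n_{s-1}$, for $k<t$ we have
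\[
p_k(\omega^t)=\frac{n_t}{n_{t-k}}\prod_{s=t-k+1}^t\frac{b_s}{n_s}\le(\bar b+1)\rho^k,
\]
while $p_k(\omega^t)=0$ for $k\ge t$. The same bound therefore holds on $\Omega$.

We claim that there are a probability measure $\nu$ on $\Omega$ and a number $\beta\ge0$ such that
\begin{align}\label{eig}
\int p_k\,d\nu=\beta^k\qquad\text{for all }k\ge1 .
\end{align}
If some $\omega\in\Omega$ has $\omega_0=0$, take the point mass at $\omega$ and $\beta=0$. Otherwise $\omega_0$ is bounded away from zero on $\Omega$, and we use the classical construction of an eigenmeasure of a transfer operator \citep[Chapter~1]{bowen}. Define $\nu\mapsto\nu'$ by
\[
\int f\,d\nu'=\frac{\int\omega_0\,f(\sigma\omega)\,d\nu}{\int\omega_0\,d\nu},\qquad f\in C(\Omega).
\]
This is a weakly continuous map of the compact convex set of probability measures on $\Omega$ into itself. By the Schauder--Tychonoff theorem it has a fixed point $\nu$. Since $p_{k+1}(\omega)=\omega_0\,p_k(\sigma\omega)$, \eqref{eig} holds with $\beta=\int\omega_0\,d\nu$.

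The bound on $p_k$ forces $\beta\le\rho<1$. We take $\alpha:=1-\beta$, which depends only on the schedule.

Now define
\[
Z(\omega):=X_0-Y_0-\sum_{k\ge1}p_k(\omega)(X_{1-k}-X_{-k}).
\]
Iterating $X_t-\hat m_{t+1}=\beta_t(X_t-X_{t-1})+\beta_t(X_{t-1}-\hat m_t)$ and using stationarity, we see that $\hat m_{t+1}-Y_t$ has the same law as $Z(\omega^t)$. Almost surely $\sum_k\rho^k|X_{1-k}-X_{-k}|<\infty$, and then $Z$ is continuous on $\Omega\cup\{\omega^t:t\ge1\}$. By Fatou's lemma,
\[
\E[\ell(Z(\omega))]\le\limsup_{t\to\infty}\E[\ell(\hat m_{t+1}-Y_t)]\qquad\text{for every }\omega\in\Omega .
\]
On the other hand, \eqref{eig} gives $\int Z\,d\nu=\alpha\sum_{k\ge0}\beta^kX_{-k}-Y_0$. Integrating the last display against $\nu$, and applying Tonelli's theorem and Jensen's inequality, proves the theorem. \qed

\subsection{Proof of Proposition \ref{p4}}

Define the lags of the reversed schedule by $c_T:=0$ and $c_{t-1}:=\beta_t(c_t+1)$ for $2\le t\le T$. By \eqref{rec},
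\[
(c_t+1)(1-z_t)=c_{t-1}(1-\zeta z_{t-1}),\qquad 2\le t\le T .
\]
Summing, with $z_1=1$ and $c_T=0$, gives $\sum_{t=1}^Tz_t\big(1+(1-\zeta)c_t\big)=T$. By the Cauchy--Schwarz inequality,
\begin{align}\label{cs}
\frac1T\sum_{t=1}^T|z_t|^2\ \ge\ \Big(1+\frac\kappa T\sum_{t=1}^Tc_t(c_t+1)\Big)^{-1}.
\end{align}
Suppose that, for some $s\ge1$,
\begin{align}\label{ratio}
\sum_{t=1}^Tc_t(c_t+1)\le s^3\sum_{t=1}^Tb_tn_t .
\end{align}
Let $\hat b:=(T^{-1}\sum_tb_t^2)^{1/2}$, so that $T^{-1}\sum_tb_tn_t\le\hat b(\hat b+1)$. We have
\[
1+\kappa s^3\,\hat b(\hat b+1)\le s^2\big(1+\kappa\,s\hat b\,(s\hat b+1)\big).
\]
Integrating \eqref{cs} therefore gives
\[
\frac1T\sum_{t=1}^TR_t\ \ge\ s^{-2}V(s\hat b)+K^2\hat b^2=s^{-2}U(s\hat b)\ \ge\ s^{-2}U^\star .
\]
If the schedule reads the same backwards, then $c_t=b_{T+1-t}$ and \eqref{ratio} holds with $s=1$.

It remains to prove \eqref{ratio} with $s^3=5/4$ for every schedule in $[0,1]$. With $\Pi(x,y):=xy(x+y)$ we have
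\[
c_t(c_t+1)-b_tn_t=\Pi(n_t,c_t)-\Pi(b_t,c_t+1).
\]
We sum over $t$, using $b_1=c_T=0$, $b_t=\beta_tn_{t-1}$ and $c_{t-1}=\beta_t(c_t+1)$:
\begin{align*}
\sum_{t=1}^T\big[c_t(c_t+1)-b_tn_t\big]&=\sum_{t=2}^T\big[\Pi(n_{t-1},c_{t-1})-\Pi(b_t,c_t+1)\big]\\
&=\sum_{t=2}^T\alpha_t\beta_tn_{t-1}(c_t+1)(n_{t-1}-c_t-1)\\
&\le\frac14\sum_{t=2}^T\alpha_t\beta_tn_{t-1}^3=\frac14\sum_{t=2}^Tb_tn_{t-1}(n_{t-1}-b_t).
\end{align*}
Let $\Phi(x):=x^3/3+x^2$. A direct expansion shows that
\[
y(x+1)(x+1-y)=y(y+1)+\Phi(x)-\Phi(y)-(x-y)^2\Big(1+\frac{x-y}3\Big).
\]
Take $x=b_{t-1}$ and $y=b_t$. Then $y\le x+1$, so the term subtracted last is non-negative. The terms in $\Phi$ telescope to $-\Phi(b_T)\le0$. Hence
\[
\sum_{t=2}^Tb_tn_{t-1}(n_{t-1}-b_t)\le\sum_{t=1}^Tb_tn_t,
\]
and \eqref{ratio} follows with $s^3=5/4$. \qed

\end{document}
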